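\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MW}{\mathrm{MW}_2^2}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One slope for all margins: a short proof of the plug-in rate\\
for multi-marginal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experiment with $K$ treatment levels reveals the law of each potential outcome, but not their joint law. The smallest second moment of the average outcome that is compatible with these laws is the value of a multi-marginal optimal transport (MOT) problem. Gao, Ge and Qian bounded the error of its plug-in estimator, with a rate that does not deteriorate with $K$ in dimension $d\le4$. We give a short proof of their theorem for all $n$, $d$ and $K$. One inequality shows that the $K$ dual potentials can be taken to share a linear part, with remainders that are only $O(\sqrt K)$-Lipschitz. The proof needs no optimal coupling, centering, reduction to discrete margins or resampling. Adding a classical vector balancing argument improves the theorem, and gives the rate $n^{-1/2}$ in every fixed dimension once $K\ge n^{1/4}$.
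\end{abstract}

\section{Introduction}\label{sec:intro}

In the potential outcome model \citep{rubin}, a unit has one outcome $Y(k)\in\RR^d$ for each of $K$ treatment levels, and an experiment reveals only one of them. The data therefore determine the margins $\mu_\star(1),\dots,\mu_\star(K)$ and leave their coupling open. The sharp lower bound on $\EE\|K^{-1}\sum_kY(k)\|^2$ is its minimum over all couplings, an MOT value written $\MW(\mu_\star)$.

\citet{ggq} estimate this value by substituting the empirical margins of $n/K$ observations per level. Their main theorem bounds the expected error in every dimension. For $d\le4$ the bound is $n^{-1/2}$ up to a logarithm, although each margin is known only to accuracy $(n/K)^{-1/2}$. Gaining this factor $\sqrt K$ is the difficult part of their proof. An example shows where the gain comes from.

\subsection{Motivating example}\label{sec:example}

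Let $K$ be even and let every margin be Bernoulli$(1/2)$. For the cost $(\sum_ky_k)^2$, the functions $f_k(x)=Kx-K/4$ are optimal dual potentials. Indeed, the cost exceeds $\sum_kf_k(y_k)$ by $(\sum_ky_k-K/2)^2$, which vanishes when the outcomes are coupled in opposite pairs. If $\bar Y(k)$ is the sample mean at level $k$, sampling changes the normalized dual objective at these potentials by
\[
\frac1{K^2}\sum_{k=1}^KK\bigl(\bar Y(k)-\tfrac12\bigr).
\]
Bounding the terms separately gives order $\sqrt{K/n}$. But the $K$ large slopes are equal, so the sum is the error of a mean of $n$ observations, which has order $n^{-1/2}$.

\subsection{Our proposal}

We show that the general case behaves like the example. The dual problem can be restricted to potentials
\begin{equation}\label{eq:shape}
f_k(x)=2\ip sx+\|x\|^2-g_k(x),\qquad \|s\|\le K,\quad g_k\text{ convex and }(4\sqrt K+2)\text{-Lipschitz},
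\end{equation}
where \emph{the vector $s$ is the same for every $k$}. This is a statement about functions on the unit ball, and no measure enters its proof. It thus serves the population and the empirical margins at once. The linear terms see only the grand mean, and the other terms are small enough to be bounded one margin at a time.

\subsection{Contributions}

\begin{enumerate}
\item We prove Theorem~3.1 of \citet{ggq} at full strength. The external inputs are Kantorovich duality, Bronshtein's entropy bound and Dudley's inequality, all of which the original proof also uses. Table~\ref{tab:compare} shows what becomes of its other steps.
\item In a separate argument, which the main proof does not need, we improve the dependence on $K$ (Proposition~\ref{prop:sharper}). We also extend their bound on the support of optimal couplings to arbitrary margins (Proposition~\ref{prop:support}), which answers a question in their Section~5.
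\end{enumerate}

\begin{table}[ht]
\centering
\caption{The two proofs. Numbers on the left refer to the arXiv version of \citet{ggq}.}\label{tab:compare}
\smallskip
\begin{tabular}{p{9.3cm}p{5.6cm}}
\toprule
Original proof & Present proof\\
\midrule
Center the margins, and prove concentration for a quadratic form in their means (Lemmas C.2 and D.1). & The variance of the grand mean.\\[3pt]
Bound the support of an optimal coupling of discrete margins, and transfer the bound to optimal potentials (Lemma D.2 and Proposition D.1). & Inequality \eqref{eq:key}, once summed over $k$ and once minimized over $y$.\\[3pt]
Prove a slower rate, draw an auxiliary sample of size $N$, repeat the argument on it, couple sampling with and without replacement, and let $N\to\infty$. & Not needed.\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notations.} Appendix~\ref{app:notation} lists the symbols.

\subsection{Related works}

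\subsubsection{Partial identification}

\citet{aronow} found sharp variance bounds for experiments with two treatment levels, and \citet{ggq} used MOT to treat many levels and vector outcomes. Later work on transport bounds incorporates covariates \citep{lin} and high-dimensional outcomes \citep{wzg}. We know of no proof of the rate studied here other than the original one.

\subsubsection{MOT}

\paragraph{MOT and plug-in estimation.}
For two margins, \citet{chizat} reduce the plug-in error to an empirical process indexed by convex Lipschitz functions. Both the original proof and ours follow this plan, and Lemma~\ref{lem:emp} is their estimate. We owe two further ideas to \citet{ggq}. One is the use of the product coupling to obtain the term $1/K$. The other is the first inequality in \eqref{eq:diam}, which they prove for two atoms of a discrete optimal coupling by exchanging mass. Our change is to derive it on the whole contact set of a tuple of potentials, and to conclude that the potentials share a slope. The contact set can be made to project onto the entire ball in each coordinate, which the support of a coupling need not do.

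\paragraph{Structure of MOT solutions.}
Multi-marginal duality is due to \citet{kellerer}. Raising the potentials one at a time is a standard device \citep[see][]{gangbo,cheryala}, and the original proof uses a version of it. Our refinement also exchanges blocks of coordinates, as is done for scalar sums by \citet{puccetti} and \citet{bernard}. For identical scalar margins, \citet{wangwang} construct couplings whose sums have variance bounded independently of $K$. We choose the block by the vector balancing argument of Sevast'yanov, B\'ar\'any and Spencer; see \citet{ambrus} for its history.

\paragraph{Organization.}
Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:theory} states the results and outlines the arguments, and Section~\ref{sec:discussion} lists open questions. Appendix~\ref{app:technical} states the classical inputs. The full proof of the main theorem is in Appendix~\ref{app:main}.

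\section{MOT formulation of the estimation problem}\label{sec:setup}

Let $B$ be the closed Euclidean unit ball of $\RR^d$, and let $\mu=(\mu(1),\dots,\mu(K))$ be a tuple of probability measures on $B$, with set of couplings $\Gamma(\mu)$. For $y\in B^K$ put $S(y)=\sum_ky_k$. The MOT value and the grand mean are
\[
\MW(\mu)=\frac1{K^2}\inf_{\gamma\in\Gamma(\mu)}\int\|S(y)\|^2\,\gamma(dy),
\qquad
a(\mu)=\frac1K\sum_{k=1}^K\int x\,d\mu(k).
\]
We compare probability measures $P,Q$ on $B$ through
\[
D(P,Q)=\sup_{g\in\cC}\Bigl|\int g\,d(P-Q)\Bigr|,
\qquad
\cC=\{g:B\to\RR\text{ convex and $1$-Lipschitz},\ g(0)=0\}.
\]
The sampling model is that of \citet{ggq}. The number $m=n/K$ is a positive integer, and the observations $Y_i(k)\sim\mu_\star(k)$, for $i\in[m]$ and $k\in[K]$, are independent and lie in $B$. The margin $\hat\mu_n(k)$ is the empirical law of $Y_1(k),\dots,Y_m(k)$.

\section{Theoretical analysis of the estimation error}\label{sec:theory}

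Section~\ref{sec:upper} contains the main theorem and Section~\ref{sec:sharper} its refinement. Throughout, $\lesssim$ hides a constant that depends on $d$ alone.

\subsection{Upper bound}\label{sec:upper}

\begin{theorem}[{\citealp[Theorem~3.1]{ggq}}]\label{thm:main}
For all $n,d,K$ and all margins $\mu_\star$ on $B$,
\[
\EE\bigl|\MW(\hat\mu_n)-\MW(\mu_\star)\bigr|\lesssim n^{-1/2}+\frac1K\wedge
\begin{cases}
K^{-1/2}(n/K)^{-2/d},&d>4,\\
n^{-1/2}\log(n/K),&d=4,\\
n^{-1/2},&d<4.
\end{cases}
\]
In particular, the error is $\widetilde O(n^{-1/2})$ when $d\le4$.
\end{theorem}

We obtain the theorem by taking expectations in a deterministic inequality.

\begin{proposition}\label{prop:stability}
Any two $K$-tuples $\mu,\nu$ of probability measures on $B$ satisfy
\[
\bigl|\MW(\mu)-\MW(\nu)\bigr|\le2\|a(\mu)-a(\nu)\|+\min\Bigl\{\frac1K,\ \frac8{K^{3/2}}\sum_{k=1}^KD(\mu(k),\nu(k))\Bigr\}.
\]
\end{proposition}

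\begin{proof}[Proof sketch]
Appendix~\ref{app:main} gives the details. Call $y$ a contact point if the dual constraint $\sum_kf_k(y_k)\le\|S(y)\|^2$ is an equality there. At such a point, a paraboloid with slope $2S(y)$ touches $f_k$ from above at $y_k$. Evaluating the $K$ paraboloids at a second contact point $z$ and adding gives $\|S(y)-S(z)\|\le2\sqrt K$. Once the potentials have been raised as far as possible, each $f_k$ is the minimum of its paraboloids. All these slopes agree to within $O(\sqrt K)$, which gives \eqref{eq:shape} and the second entry of the minimum. The first entry comes from the product coupling.
\end{proof}

\subsection{Sharper dependence on the number of margins}\label{sec:sharper}

Vector balancing improves the distance $2\sqrt K$ above to $2\sqrt{d\wedge K}$. This has two consequences, which are proved in Appendix~\ref{app:sharper}.

\begin{proposition}\label{prop:support}
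For arbitrary margins $\mu$ on $B$, every point $y$ in the support of an optimal coupling satisfies $\|S(y)-Ka(\mu)\|\le2\sqrt{d\wedge K}$.
\end{proposition}

Lemma~D.2 of \citet{ggq} gives a bound of order $\sqrt K$ for centered, finitely supported margins. The order $\sqrt{d\wedge K}$ is best possible: take $\mu(k)$ uniform on the coordinate vectors $\pm e_k$ for $k\le d\wedge K$, and a point mass at $0$ otherwise.

To state the improved rate, put
\begin{equation}\label{eq:rate}
r_d(m)=\begin{cases}m^{-2/d},&d>4,\\ m^{-1/2}(1+\log m),&d=4,\\ m^{-1/2},&d<4.\end{cases}
\end{equation}
In this notation the bound of Theorem~\ref{thm:main} has order $n^{-1/2}+\min\{K^{-1},K^{-1/2}r_d(m)\}$.

\begin{proposition}\label{prop:sharper}
In the setting of Theorem~\ref{thm:main},
\[
\EE\bigl|\MW(\hat\mu_n)-\MW(\mu_\star)\bigr|\lesssim n^{-1/2}+\min\{K^{-2},\ K^{-1}r_d(m)\}.
\]
\end{proposition}

The error is therefore $O(n^{-1/2})$ in every fixed dimension when $K\ge n^{1/4}$, and in dimension four when $K\ge\log^2m$.

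\section{Discussion}\label{sec:discussion}

The plug-in estimator tolerates many margins because the large part of each potential is linear and is shared by all the margins. Two questions remain open here.

\begin{itemize}
\item Minimax rate for $d>4$. The dimension-dependent term in the lower bound of \citet{ggq} is $K^{-2}m^{-2/d}$, up to logarithms. The corresponding term in Proposition~\ref{prop:sharper} is larger by a factor $K$.
\item General quadratic costs. For a positive semidefinite quadratic form of low rank, one may ask whether the slopes of the potentials are governed by a few shared vectors, with a similar gain in $K$.
\end{itemize}

\appendix

\section{Notations}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$K$, $n$, $m=n/K$ & Number of margins, total sample size, sample size per margin\\
$B$, $\|\cdot\|$ & Closed unit ball of $\RR^d$, Euclidean norm\\
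$S(y)$ & The sum $y_1+\dots+y_K$\\
$a(\mu)$ & Average of the means of the $K$ margins\\
$\cC$, $D$ & Convex $1$-Lipschitz functions vanishing at $0$, and the associated distance\\
$r_d(m)$ & The rate \eqref{eq:rate}\\
$[K]$, $u\wedge v$ & The set $\{1,\dots,K\}$, the minimum of $u$ and $v$\\
\bottomrule
\end{tabular}
\end{center}

\section{Technical lemmas}\label{app:technical}

A tuple $f=(f_1,\dots,f_K)$ of continuous functions on $B$ is \emph{admissible} if its slack
\[
h(y)=\|S(y)\|^2-\sum_{k=1}^Kf_k(y_k)
\]
is nonnegative on $B^K$. The zeros of $h$ are its \emph{contact points}. Kantorovich duality for a continuous cost on a compact space reads as follows.

\begin{lemma}[{\citealp{kellerer}; see also \citealp[Theorem~1]{cheryala}}]\label{lem:dual}
For all margins $\mu$ on $B$,
\[
K^2\,\MW(\mu)=\sup_{f\ \mathrm{admissible}}\ \sum_{k=1}^K\int f_k\,d\mu(k).
\]
\end{lemma}

The second lemma concerns a single margin.

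\begin{lemma}[\citealp{chizat}]\label{lem:emp}
If $\hat P$ is the empirical law of $m$ independent draws from a law $P$ on $B$, then $\EE D(\hat P,P)\lesssim r_d(m)$.
\end{lemma}

\begin{proof}
Let $N(u)$ be the covering number of $\cC$ at scale $u$ in the supremum norm. The theorem of \citet{bronshtein} states that $\log N(u)\lesssim u^{-d/2}$ \citep[Corollary~2.7.10]{vdvw}. The functions in $\cC$ are bounded by $1$, so symmetrization and Dudley's inequality \citep[Proposition~4.11 and Theorem~5.22]{wainwright} give, for $0<\delta\le1$,
\[
\EE D(\hat P,P)\lesssim\delta+m^{-1/2}\int_\delta^1\sqrt{\log(2N(u))}\,du
\lesssim\delta+m^{-1/2}\int_\delta^1u^{-d/4}\,du.
\]
The choice $\delta=m^{-2/d}$ gives all three cases of \eqref{eq:rate}.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:theory}}

\subsection{Upper bound}\label{app:main}

\begin{lemma}\label{lem:slope}
Every admissible tuple lies pointwise below an admissible tuple of the form \eqref{eq:shape}.
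\end{lemma}

\begin{proof}
For $k=1,\dots,K$ in turn, add to $f_k$ the continuous function $x\mapsto\min\{h(y):y\in B^K,\ y_k=x\}$, where $h$ is the current slack. This step keeps $h\ge0$ and creates a zero of $h$ on every slice $\{y_k=x\}$. It can only decrease $h$, so earlier zeros survive. Write $f$ for the final tuple and $Z$ for its set of contact points. Then for every $k$, each $x\in B$ is the $k$th coordinate of a point of $Z$.

Let $y\in Z$ and $x\in B$. The slack is zero at $y$, and it is nonnegative when $y_k$ is replaced by $x$. Therefore
\begin{equation}\label{eq:key}
f_k(x)\le f_k(y_k)+2\ip{S(y)}{x-y_k}+\|x-y_k\|^2 .
\end{equation}
We use this inequality twice.

First, let $z\in Z$, put $x=z_k$ and sum over $k$. Since $y$ and $z$ are both contact points, we get $\|S(z)\|^2\le\|S(y)\|^2+2\ip{S(y)}{S(z)-S(y)}+\sum_k\|z_k-y_k\|^2$, that is,
\begin{equation}\label{eq:diam}
\|S(z)-S(y)\|^2\le\sum_{k=1}^K\|z_k-y_k\|^2\le4K.
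\end{equation}
Fix one $z\in Z$ and set $s=S(z)$, so that $\|s\|\le K$.

Second, \eqref{eq:key} is an equality when $y_k=x$, and $Z$ contains such a $y$. Hence $f_k(x)$ is the minimum over $y\in Z$ of the right side of \eqref{eq:key}. Expanding the square gives
\[
g_k(x):=2\ip sx+\|x\|^2-f_k(x)=\max_{y\in Z}\bigl\{2\ip{s-S(y)+y_k}{x}+b_k(y)\bigr\},
\]
where $b_k(y)$ does not depend on $x$. By \eqref{eq:diam}, these affine functions have slopes of norm at most $4\sqrt K+2$. So $g_k$ is convex and $(4\sqrt K+2)$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
Put $\Delta=\|a(\mu)-a(\nu)\|$, and let $f$ have the form \eqref{eq:shape}. Its linear terms contribute $2K\ip s{a(\mu)-a(\nu)}$ to the sum below, and $\|x\|^2$ is convex and $2$-Lipschitz on $B$. Thus
\[
\Bigl|\sum_{k=1}^K\int f_k\,d(\mu(k)-\nu(k))\Bigr|\le2K^2\Delta+(4\sqrt K+4)\sum_{k=1}^KD(\mu(k),\nu(k)).
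\]
By Lemmas~\ref{lem:dual} and~\ref{lem:slope}, $K^2\,\MW(\mu)$ and $K^2\,\MW(\nu)$ are suprema over the same family of such tuples. Their difference therefore obeys the same bound. Dividing by $K^2$ and using $4\sqrt K+4\le8\sqrt K$ gives the second entry of the minimum.

For the first entry, Jensen's inequality and the product coupling give, respectively, the two inequalities
\begin{equation}\label{eq:sandwich}
\|a(\mu)\|^2\le\MW(\mu)\le\|a(\mu)\|^2+1/K.
\end{equation}
The same holds for $\nu$, and $\bigl|\|a(\mu)\|^2-\|a(\nu)\|^2\bigr|\le2\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The vector $a(\hat\mu_n)$ is an average of $n$ independent vectors in $B$ and has mean $a(\mu_\star)$, so $\EE\|a(\hat\mu_n)-a(\mu_\star)\|^2\le1/n$. The expectation of a minimum is at most the minimum of the expectations. Hence Proposition~\ref{prop:stability} and Lemma~\ref{lem:emp} give
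\[
\EE\bigl|\MW(\hat\mu_n)-\MW(\mu_\star)\bigr|\lesssim n^{-1/2}+\min\{K^{-1},\ K^{-1/2}r_d(m)\}.
\]
Since $Km=n$, this is the claim for $d\ne4$. For $d=4$ we have $K^{-1/2}r_4(m)=n^{-1/2}+n^{-1/2}\log(n/K)$, and the first summand is absorbed in the leading term.
\end{proof}

\subsection{Sharper dependence on the number of margins}\label{app:sharper}

Put $\kappa=d\wedge K$.

\begin{lemma}\label{lem:balance}
If $h$ is the slack of an admissible tuple, then for all $y,z\in B^K$,
\[
\|S(y)-S(z)\|^2\le4\kappa+2h(y)+2h(z).
\]
\end{lemma}

\begin{proof}
Put $v_k=y_k-z_k$, and let $t$ be a vertex of the nonempty polytope $\{t\in[-1,1]^K:\sum_kt_kv_k=0\}$. At most $d$ coordinates of $t$ lie in $(-1,1)$. Otherwise the corresponding $v_k$ would be linearly dependent, and $t$ could be moved both ways along the dependence. Independent random signs $\varepsilon_k$ with means $t_k$ therefore satisfy
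\[
\EE\Bigl\|\sum_k\varepsilon_kv_k\Bigr\|^2=\sum_k(1-t_k^2)\|v_k\|^2\le4\kappa.
\]
Fix signs with $\|\sum_k\varepsilon_kv_k\|^2\le4\kappa$. Form $y',z'$ from $y,z$ by exchanging the coordinates where $\varepsilon_k=-1$. The exchange preserves $\sum_k(f_k(y_k)+f_k(z_k))$, so admissibility gives
\[
\|S(y)\|^2+\|S(z)\|^2\le\|S(y')\|^2+\|S(z')\|^2+h(y)+h(z).
\]
Moreover $S(y')+S(z')=S(y)+S(z)$ and $S(y')-S(z')=\sum_k\varepsilon_kv_k$. The parallelogram identity now gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:support}]
Let $\gamma$ be optimal. For every admissible tuple, Lemma~\ref{lem:balance} gives
\[
\iint\bigl(\|S(y)-S(z)\|^2-4\kappa\bigr)_+\,\gamma(dy)\,\gamma(dz)\le4\int h\,d\gamma.
\]
By Lemma~\ref{lem:dual}, the right side can be made arbitrarily small. The integrand on the left is continuous and nonnegative, so
\begin{equation}\label{eq:suppdiam}
\|S(y)-S(z)\|\le2\sqrt\kappa\qquad\text{for all }y,z\in\operatorname{supp}\gamma.
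\end{equation}
Average over $z\sim\gamma$ and use $\int S\,d\gamma=Ka(\mu)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharper}]
At contact points, Lemma~\ref{lem:balance} gives $\|S(z)-S(y)\|^2\le4\kappa$ in place of \eqref{eq:diam}. The functions $g_k$ of Lemma~\ref{lem:slope} are thus $(4\sqrt\kappa+2)$-Lipschitz. Next, an optimal coupling $\gamma$ exists because $\Gamma(\mu)$ is weakly compact. By \eqref{eq:suppdiam},
\[
\MW(\mu)-\|a(\mu)\|^2=\frac1{2K^2}\iint\|S(y)-S(z)\|^2\,\gamma(dy)\,\gamma(dz)\le\frac{2\kappa}{K^2},
\]
so $2\kappa/K^2$ can replace $1/K$ in \eqref{eq:sandwich}. With these two constants, the proof of Proposition~\ref{prop:stability} yields
\[
\bigl|\MW(\mu)-\MW(\nu)\bigr|\le2\|a(\mu)-a(\nu)\|+\frac1{K^2}\min\Bigl\{2\kappa,\ 8\sqrt\kappa\sum_{k=1}^KD(\mu(k),\nu(k))\Bigr\}.
\]
Take expectations as in the proof of Theorem~\ref{thm:main}, and use $\kappa\le d$.
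\end{proof}

\end{document}
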